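\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\norm}[1]{\left\| #1 \right\|_2}
\newcommand{\size}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\Res}{Res}

\title[Worst-case convergence ratios]
{Worst-case convergence ratios for problems with integer coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The speed of QR iteration without shift, and of Graeffe iteration,
depends on the smallest relative gap between the moduli of the
eigenvalues or roots. For fixed $n \ge 2$, the worst gap among
$n \times n$ Hermitian matrices with Gaussian integer coefficients
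bounded by $H$ is shown to have exact order $H^{-n(n-1)/2}$. The same
holds for integer matrices with real spectrum. The real symmetric case
is not settled.

For polynomials of fixed degree $d$, monic integer families with gap
$O(H^{-4(d-3)/3})$ are given for even $d \ge 6$, and irreducible ones
when $d \ge 9$ is a multiple of $3$. It follows that the exponent
$d+1$, suggested by experiments on absolute root separation, fails for
every $d \ge 18$. A small integer shift always restores the exponent
$d-1$.
\end{abstract}
\maketitle

\section{Introduction}

Several classical iterative algorithms tell two numbers apart by raising
them to a high power. Their speed depends on the ratio of the moduli of
those numbers. Write that ratio as $1+\nu$. When the input has integer
coefficients bounded by $H$, a non-zero $\nu$ is at least a negative
power of $H$. Malajovich~\cite{M} used this remark to bound the speed of
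convergence of
\begin{enumerate}
\item QR iteration without shift, for an $n \times n$ matrix.
\item Graeffe iteration, for a polynomial of degree $d$.
\end{enumerate}

This paper asks which powers of $H$ actually occur. For matrices, the
question does not seem to have been raised. The distance between two
eigenvalues has been studied~\cite{ALPS}, but two eigenvalues can be far
apart and still have almost the same modulus. We use this freedom to
find the exact exponent, $n(n-1)/2$, for Hermitian matrices over $\Z[i]$
and for integer matrices with real spectrum (Theorems~\ref{th1}
and~\ref{th2}).

For two real roots of a polynomial, the exact exponent for the
difference of the moduli is known to be $d-1$~\cite{BDPS}. Non-real
roots are less well understood. The best published examples known to us
have exponent $d+1$, in degrees $3$ to $6$, and their authors tentatively
suggest that this may be the answer in every degree~\cite{BDFPS}.
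Theorems~\ref{th3} and~\ref{th4} show that the exponent is at least
$4d/3 - O(1)$. We do not determine its exact value. Theorem~\ref{th5}
shows that the excess over $d-1$ depends on the choice of the origin.

\medskip

All the results are for fixed dimension or degree, with $H$ large. No
attempt is made to find good constants. The examples are very special,
and say nothing about a typical input.

\section{Statement of main results}

\begin{notation}
The {\em height} $H(\,.\,)$ of a matrix or polynomial is the largest
modulus of a coefficient. The {\em relative gap} of a polynomial $f$ is
\[
\nu(f) = \min \left\{ \frac{|\alpha|}{|\beta|} - 1 \ :\
f(\alpha) = f(\beta) = 0,\ |\alpha| > |\beta| > 0 \right\},
\]
with $\nu(f) = \infty$ if there is no such pair of roots. The relative
gap $\nu(A)$ of a matrix is that of its characteristic polynomial.

We write $X \asymp Y$ when $X/Y$ lies between two positive constants.
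Those constants, and the ones in $O(\,.\,)$, depend only on $n$ or $d$.
The letter $i$ always stands for $\sqrt{-1}$.
\end{notation}

\subsection{Hermitian eigenvalue problem}

Under the usual genericity assumptions, QR iteration without shift
converges linearly with ratio $(1+\nu(A))^{-1}$. For the power method,
only the two eigenvalues of largest modulus matter (See~\cite{TB}
Lectures~27 and~28).

\begin{theorem}\label{th1}
Let $n \ge 2$. Every non-zero $n \times n$ Hermitian matrix $A$ with
coefficients in $\Z[i]$ satisfies
\[
\nu(A) \ge \left( 2n H(A) \right)^{-n(n-1)/2}.
\]
Conversely, there is a constant $C_n$ with the following property. For
every $H \ge C_n$ there is such a matrix $A$, whose eigenvalues have $n$
different non-zero moduli, with $H(A) \le H$ and
\[
\nu(A) \le C_n H^{-n(n-1)/2}.
\]
If $n$ is even, $A$ can be chosen so that this bound holds for the
relative gap between its two eigenvalues of largest modulus.
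\end{theorem}

The first inequality comes from a classical argument (Compare
with~\cite{MAHLER} and~\cite{BDPS}). The new part is the converse.

Theorem~6 of~\cite{M} states a bound with exponent $2n^2$. In the other
direction, the closest published examples that we know are those of
Abrams, Landau, Pommersheim and Srivastava~\cite{ALPS}. They are
non-symmetric integer matrices with two eigenvalues at distance
$H^{-n^2/16 + o(n^2)}$. The symmetric examples surveyed there have an
exponent linear in $n$.

\subsection{Non-symmetric matrices with real spectrum}

If symmetry is dropped, ordinary integer coefficients are enough.

\begin{theorem}\label{th2}
All the assertions of Theorem~\ref{th1} hold also for the class of
$n \times n$ matrices with coefficients in $\Z$ and only real
eigenvalues.
\end{theorem}

\subsection{Graeffe iteration}

A Graeffe step squares all the roots. About $\log_2 \nu(f)^{-1}$ steps
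are needed before every ratio of distinct moduli exceeds $2$.

Theorem~7 of~\cite{M} is meant to give $\nu(f) \ge (8H(f))^{-2d}$. Its
proof takes the field generated by two moduli to have degree at most
$d$, which is not true in general. The best proved exponents that we
know for the difference of two moduli are due to Bugeaud, Dujella, Fang,
Pejkovi\'c and Salvy (\cite{BDFPS} Theorem~1). They are $2(d-1)(d-2)$
when exactly one of the two roots is real, and $(d-1)(d-2)(d-3)/2$ when
neither is.

\begin{theorem}\label{th3}
Let $d \ge 6$ be even and set $D = d-3$. For a positive integer $a$, let
\[
f_a(x) = (x-a) \left( x^D (x^2 + a^2) - (D+1) x^2 - (D-1) a^2 \right).
\]
For $a$ large, $H(f_a) = (D-1)a^3$, and the three roots of largest
modulus are $a$ and a non-real pair $\alpha, \bar\alpha$. As
$a \to \infty$,
\[
\frac{|\alpha|}{a} - 1 \sim \frac{D^3 - D}{3} \, a^{-4D}.
\]
In particular, $\nu(f_a) = O\left( H(f_a)^{-4(d-3)/3} \right)$.
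\end{theorem}

The rational root is not essential. The same exponent occurs between a
Perron number and one of its conjugates.

\begin{theorem}\label{th4}
Let $d \ge 9$ be a multiple of $3$. Set $D = d-3$ and
$K = 6D^2 - 6D + 5$. For a positive integer $a$, let
\[
g_a(x) = (x^D + K)(x^3 - a^3) + 6x \left( 2D x^2 + a x - a^2 \right).
\]
For $a$ large, $g_a$ is irreducible over $\Q$, $H(g_a) = K a^3$, and the
three roots of largest modulus are a real number $\beta > 0$ and a
non-real pair $\alpha, \bar\alpha$. As $a \to \infty$,
\[
\frac{\beta}{|\alpha|} - 1 \sim 4D (6D^2+1)(26D^2+3) \, a^{-4D}.
\]
In particular, $\nu(g_a) = O\left( H(g_a)^{-4(d-3)/3} \right)$.
\end{theorem}

The quantity studied in~\cite{BDFPS} is the {\em absolute separation},
the least non-zero value of $\bigl| |\alpha| - |\beta| \bigr|$ over
pairs of roots. Reversing the order of the coefficients of $f_a$ or
$g_a$ preserves degree and height, and inverts the roots. The result has
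absolute separation
\[
O\left( a^{-4D-1} \right) = O\left( H^{-(4d-11)/3} \right).
\]
In odd degree $d \ge 7$, multiplying the reversed example of degree
$d-1$ by $x$ gives the exponent $(4d-15)/3$. Thus the exponent $d+1$
suggested in~\cite{BDFPS} Section~4 is exceeded for $d = 15$, $d=16$ and
all $d \ge 18$.

The same section asks whether the two {\em largest} moduli behave
differently from the others. By Theorems~\ref{th3} and~\ref{th4}, their
exponent is also at least $4d/3 - O(1)$.

\subsection{Graeffe iteration after a shift}

Moving the origin is a familiar way to break ties between moduli. The
following elementary estimate is included for contrast with
Theorems~\ref{th3} and~\ref{th4}.

\begin{theorem}\label{th5}
For $d \ge 2$ there is $c_d > 0$ with the following property. For every
polynomial $f$ of degree $d$ with integer coefficients, there is an
integer $s$ with $0 \le s \le \binom d2$ such that
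\[
\nu \left( f(x+s) \right) \ge c_d H(f)^{-(d-1)},
\]
and such that two roots of $f(x+s)$ have the same modulus only if they
are equal or complex conjugate.
\end{theorem}

\section{Background material}

Theorems~\ref{th1} and~\ref{th2} are proved by writing down a
characteristic polynomial first, and finding a matrix afterwards. The
companion matrix is of no use here, since its height is about the $n$-th
power of the size of the roots. Propositions~\ref{box}
to~\ref{classfield} will be used to obtain matrices no larger than the
roots, up to a constant.

\begin{proposition}\label{box}
For each $n$ there is $\kappa_n$ such that, for every lattice $\Lambda$
of rank $n$ in $\R^n$, there are a positive diagonal matrix $\Delta$ and
a real matrix $P$ with
\[
\Delta \Lambda = P \Z^n, \qquad \norm{P} \norm{P^{-1}} \le \kappa_n .
\]
\end{proposition}

By a theorem of Siegel and Davenport~\cite{DAVENPORT}, one can choose
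$\Delta$ so that $\Delta\Lambda$ has covolume $1$ and has no non-zero
point in a cube about the origin whose size depends only on $n$.
Proposition~\ref{box} then follows from Mahler's compactness theorem
(\cite{CASSELS} Chapter~V).

\begin{proposition}\label{forms}
For each $n$ there is an integer $b_n \ge 1$ such that every positive
definite Hermitian matrix $G \in GL_n(\Z[i])$ can be written as
$G = P^* P$, where $b_n P$ and $b_n P^{-1}$ have coefficients in
$\Z[i]$.
\end{proposition}

Indeed, those matrices have determinant $1$. By reduction
theory~\cite{HUMBERT}, they fall into finitely many classes under
$G \mapsto U^* G U$, $U \in GL_n(\Z[i])$. By Landherr's
theorem~\cite{LANDHERR}, Hermitian forms over $\Q(i)$ are classified by
dimension, signature and determinant modulo norms. Hence a representative
of each class is $P^*P$ with $P \in GL_n(\Q(i))$. One takes for $b_n$ a
common denominator of these finitely many $P$ and $P^{-1}$.

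\begin{proposition}\label{classfield}
Let $F$ be a totally real number field of odd discriminant, and let
$E = F(i)$. Then the rings of integers satisfy
$\OO_E = \OO_F \oplus i\OO_F$. Moreover, for every non-zero ideal
$\mathfrak a$ of $\OO_F$, there are an ideal $J$ of $\OO_E$ and a
totally positive $\delta \in F$ such that
\[
\delta \, \mathfrak a \, J \bar J = \OO_E .
\]
\end{proposition}

The first assertion holds because $F$ and $\Q(i)$ have coprime
discriminants (\cite{LANG} Chapter~III). For the second, note that $E/F$
is ramified above $2$, while the narrow Hilbert class field of $F$ is
unramified at all finite primes. So the two fields are linearly disjoint
over $F$. By Artin reciprocity and Chebotarev's theorem (\cite{NEUKIRCH}
Chapters~VI and~VII), the narrow class of $\mathfrak a^{-1}$ contains a
prime $\mathfrak p$ that splits in $E$. Write
$\mathfrak p \OO_E = J \bar J$ and
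$\mathfrak a \mathfrak p = \delta^{-1}\OO_F$.

\medskip

Theorems~\ref{th3} and~\ref{th4} use the Lagrange inversion formula
(\cite{WW} Section~7.32):

\begin{proposition}\label{lagrange}
Let $\varphi$ and $h$ be holomorphic near $\omega$. For small complex
$\tau$, the equation $y - \omega = \tau \varphi(y)$ has a unique
solution $y_\omega$ near $\omega$, and there is a convergent expansion
\[
h(y_\omega) = h(\omega) + \sum_{j \ge 1} \frac{\tau^j}{j}
\Res_{y = \omega} \ h'(y) \left( \frac{\varphi(y)}{y - \omega} \right)^j .
\]
\end{proposition}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{th1}}

Throughout, $N = n(n-1)/2$.

\begin{lemma}\label{lower}
Let $p$ be a monic integer polynomial of degree $n \ge 2$ whose roots
are real and lie in $[-\rho, \rho]$, where $\rho \ge 1$. Then
$\nu(p) \ge (2\rho)^{-N}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lower}]
Let $\lambda_1, \dots, \lambda_n$ be the roots. For either choice of
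sign, the polynomial
\[
\prod_{j<k} \left( t - (\lambda_j \pm \lambda_k)^2 \right)
\]
is monic with integer coefficients. The product of its non-zero roots is
therefore at least $1$, and each root is at most $(2\rho)^2$. So every
non-zero $|\lambda_j \pm \lambda_k|$ is at least $(2\rho)^{1-N}$. A
positive difference of two moduli has this form, and we divide it by a
modulus that is at most $\rho$.
\end{proof}

For Lemma~\ref{lower} to be sharp, the product must stay bounded while
all its factors but one are as large as possible. The next lemma arranges
this. The device of perturbing by a high power of a small quantity goes
back to Mignotte~\cite{MIGNOTTE}, and was applied to nearly opposite
roots in~\cite{BDPS}. Here we need in addition that all the roots be
real and of comparable size.

\begin{lemma}\label{family}
Let $n \ge 2$. There is a positive integer $a_0$ such that, for every
large multiple $a$ of $a_0$, there is a monic integer polynomial $p$ of
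degree $n$ with the following properties.
\begin{enumerate}
\item The roots of $p$ are real. Their moduli are pairwise different,
and all are $\asymp a$.
\item The discriminant of $p$ is odd.
\item Two roots $\lambda > 0 > \lambda'$ satisfy
$|\lambda + \lambda'| \asymp a^{1-N}$. If $n$ is even, they are the two
roots of largest modulus.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{family}]
Let $m = \lfloor n/2 \rfloor$ and
$T(\xi) = \prod_{j=1}^{m-1} \left( \xi^2 - j^2/m^2 \right)$. For an
integer $L \ge 2$, set
\[
q(\xi) =
\begin{cases}
\xi (\xi^2-1)^{m-1} + L\, T(\xi) & \text{if $n$ is odd,} \\[4pt]
T(\xi) + \dfrac{\xi}{L} \left( T(\xi) - (\xi^2-1)^{m-1} \right)
& \text{if $n$ is even.}
\end{cases}
\]
In both cases $q$ is monic of degree $n-2$. As $L \to \infty$, the
polynomial $q/L$ (resp.\ $q$) tends to $T$ uniformly on $[-1,1]$. Fix
$L$ so large that $q$ changes sign $2m-2$ times in $(-1,1)$, that
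$q(0) \ne 0$, and that $q(\pm 1) > 0$. If $n$ is even, this accounts for
all the roots of $q$. If $n$ is odd, $q(-1) > 0$ puts the remaining root
in $(-\infty,-1)$. Hence $(\xi^2-1) q(\xi)$ has $n$ simple, real,
non-zero roots.

Let $a$ be a positive multiple of $a_0 = m^2 L$. Define
\[
Z(x) = x^2 - a^2, \qquad
w(x) =
\begin{cases}
1 & \text{if $n$ is odd,} \\
x + La & \text{if $n$ is even,}
\end{cases}
\]
and
\begin{equation}\label{defp}
p(x) = a^{n-2} Z(x)\, q(x/a) - w(x).
\end{equation}
Let $W(x) = \prod_{j=1}^{m-1} \left( x^2 - j^2 (a/m)^2 \right)$. All the
coefficients of $W - Z^{m-1}$ are multiples of $(a/m)^2$, hence of $La$.
So $V = (W - Z^{m-1})/(La)$ is an even polynomial with integer
coefficients. Expanding~\eqref{defp},
\begin{equation}\label{shape}
p =
\begin{cases}
x Z^m + La\, Z W - 1 & \text{if $n$ is odd,} \\
Z^m + (x + La)(Z V - 1) & \text{if $n$ is even.}
\end{cases}
\end{equation}
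Thus $p$ has integer coefficients. Since $Z$, $V$ and $W$ are even,
\eqref{shape} also gives
\begin{equation}\label{odd}
w(-x)\, p(x) - w(x)\, p(-x) = \pm 2 x Z(x)^m .
\end{equation}

\medskip

As $a \to \infty$, the monic polynomial $a^{-n} p(a\xi)$ tends to
$(\xi^2-1) q(\xi)$. So for large $a$ the roots of $p$ are real and
simple, and after division by $a$ they tend to the roots of
$(\xi^2-1) q(\xi)$. If $\mu$ and $-\mu$ were both roots, \eqref{odd}
would give $\mu = \pm a$. But $p(\pm a) = -w(\pm a) \ne 0$. This proves
the first property.

\medskip

The derivative of an even polynomial vanishes modulo $2$.
By~\eqref{shape}, $p' \equiv Z^m$ if $n$ is odd, and $p' \equiv ZV-1$ if
$n$ is even. In either case, a common root of $p$ and $p'$ in
$\overline{\mathbb F}_2$ would be a root of $Z$. At a root of $Z$ we
have $p \equiv 1$ in the first case, and $p' \equiv 1$ in the second.
So there is no common root. This proves the second property.

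\medskip

Let $\lambda$ and $\lambda'$ be the roots with $\lambda/a \to 1$ and
$\lambda'/a \to -1$. For even $n$ they have the largest moduli, because
the roots of $q$ lie in $(-1,1)$. By~\eqref{defp},
\[
|Z(\lambda)| = \frac{w(\lambda)}{a^{n-2}\, q(\lambda/a)} \asymp
\begin{cases}
a^{2-n} & \text{if $n$ is odd,} \\
a^{3-n} & \text{if $n$ is even.}
\end{cases}
\]
Now set $x = \lambda$ in~\eqref{odd}. For both parities,
\[
|p(-\lambda)| = \frac{2 \lambda\, |Z(\lambda)|^m}{w(\lambda)}
\asymp a^{-n(n-3)/2}.
\]
On the other hand, every root of $p$ other than $\lambda'$ is at
distance $\asymp a$ from $-\lambda$, so that
$|p(-\lambda)| \asymp |\lambda + \lambda'| \, a^{n-1}$. Since
$n(n-3)/2 + n - 1 = N - 1$, the third property follows.
\end{proof}

The next lemma is an application of the classical method of scaled trace
forms. See~\cite{BENDER} for symmetric matrices over a field,
and~\cite{BAYER} for lattices. No originality is claimed for the method.

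\begin{lemma}\label{hermitian}
Let $p$ be a monic integer polynomial with odd discriminant and real
roots $\lambda_1, \dots, \lambda_n$. Then there is an $n \times n$
Hermitian matrix with coefficients in $\Z[i]$ and eigenvalues
$b_n^2 \lambda_1, \dots, b_n^2 \lambda_n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{hermitian}]
We first construct a matrix $M$ over $\Z[i]$ with characteristic
polynomial $p$, and a positive definite Hermitian $G \in GL_n(\Z[i])$,
such that
\begin{equation}\label{adjoint}
G M = M^* G .
\end{equation}
The monic irreducible factors of $p$ have odd discriminant. By taking
direct sums, we may assume for this step that $p$ is irreducible.

Let $F = \Q(\lambda_1)$ and $E = F(i)$. The field $F$ is totally real.
Its discriminant divides that of $p$, so it is odd. Let $\mathfrak d$ be
the different of $F$, and let $\Tr$ be the trace from $E$ to $\Q(i)$.
Since $\OO_E = \OO_F \oplus i \OO_F$,
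\begin{equation}\label{different}
\left\{ z \in E : \Tr(z \OO_E) \subseteq \Z[i] \right\}
= \mathfrak d^{-1} \OO_E .
\end{equation}
Take $\delta$ and $J$ from Proposition~\ref{classfield} with
$\mathfrak a = \mathfrak d$, and define
\[
h(u,v) = \Tr( \delta \bar u v )
= \sum_\sigma \sigma(\delta)\, \overline{\sigma(u)}\, \sigma(v),
\]
where $\sigma$ ranges over the $n$ complex embeddings of $E$ that fix
$i$. This Hermitian form is positive definite, because $\delta$ is
totally positive. By~\eqref{different}, the dual of $J$ with respect to
$h$ is
\[
\left\{ v \in E : \delta \bar J v \subseteq \mathfrak d^{-1}\OO_E \right\}
= (\delta\, \mathfrak d\, \bar J)^{-1} = J .
\]
The $\Z[i]$-module $J$ is free of rank $n$. Since it is its own dual,
the Gram matrix $G$ of a basis lies in $GL_n(\Z[i])$. Let $M$ be the
matrix of multiplication by $\lambda_1$ in that basis. Its eigenvalues
are the $\sigma(\lambda_1)$, that is, the roots of $p$.
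Equation~\eqref{adjoint} expresses the identity
$h(u, \lambda_1 v) = h(\lambda_1 u, v)$.

\medskip

Return to a general $p$, and write $G = P^*P$ as in
Proposition~\ref{forms}. By~\eqref{adjoint},
\[
(P M P^{-1})^* = (P^*)^{-1} G M G^{-1} P^* = P M P^{-1}.
\]
The required matrix is $(b_n P) M (b_n P^{-1})$.
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th1}]
The characteristic polynomial of a Hermitian matrix $A$ over $\Z[i]$ has
coefficients in $\Z[i] \cap \R = \Z$. The first inequality is
Lemma~\ref{lower} with $\rho = nH(A)$.

For the converse, apply Lemma~\ref{hermitian} to the polynomial of
Lemma~\ref{family}, and call the matrix $A$. Scaling does not change
relative gaps, so
\[
\nu(A) = \nu(p)
\le \frac{|\lambda + \lambda'|}{\min(|\lambda|, |\lambda'|)}
= O(a^{-N}).
\]
The 2-norm of a Hermitian matrix is its spectral radius. Hence
$H(A) \le \norm{A} \le C a$, where $C$ depends only on $n$. Given a large
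$H$, take for $a$ the largest multiple of $a_0$ with $Ca \le H$. Then
$a \asymp H$, and the remaining assertions follow from
Lemma~\ref{family}.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

The lower bound is again Lemma~\ref{lower} with $\rho = nH(A)$. For the
converse, let $\lambda_1, \dots, \lambda_n$ be the roots of the
polynomial $p$ of Lemma~\ref{family}. Since $p$ is monic and its roots
are real and distinct,
\[
\Lambda = \left\{ \left( r(\lambda_1), \dots, r(\lambda_n) \right) :
r \in \Z[x] \right\}
\]
is a lattice of rank $n$ in $\R^n$. The matrix
$\Theta = \operatorname{diag}(\lambda_1, \dots, \lambda_n)$ maps
$\Lambda$ into itself. Take $\Delta$ and $P$ from Proposition~\ref{box}.
As $\Theta$ commutes with $\Delta$, it maps $P\Z^n$ into itself.
Therefore $A = P^{-1} \Theta P$ has integer coefficients and
characteristic polynomial $p$. Moreover,
\[
H(A) \le \norm{A} \le \kappa_n \max_j |\lambda_j| = O(a).
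\]
Now choose $a$ as in the proof of Theorem~\ref{th1}. \qed

\subsection{Proof of Theorem~\ref{th3}}

The examples of degrees $4$, $5$ and $6$ in~\cite{BDFPS} are found by
expanding two moduli in a small parameter and cancelling the first few
terms. We do the same, but with a scaling of Mignotte's type. The small
parameter is then of order $a^{-D}$, while the height is only of order
$a^3$. The next lemma gives the expansion for every $D$.

\begin{lemma}\label{series}
Let $k \ge 2$ and $D \ge 1$ be integers, let $\gamma$ be a constant, and
let $B$ be a polynomial. Write $B(y)^l = \sum_s B_{l,s}\, y^s$. If
$\omega^k = 1$ and $\tau$ is small, the equation
\begin{equation}\label{model}
y^k - 1 = \tau y^D \left( \gamma (y^k - 1) + B(y) \right)
\end{equation}
has a unique root $y_\omega$ near $\omega$, and
\[
\log \frac{y_\omega}{\omega} =
\sum_{j \ge 1} \frac{\tau^j}{jk}
\sum_{l=1}^j \binom jl \gamma^{j-l}
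\sum_s B_{l,s}\, \omega^{jD+s} \binom{(jD+s)/k - 1}{l-1}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{series}]
Apply Proposition~\ref{lagrange} with $h(y) = \log (y/\omega)$ and
\[
\frac{\varphi(y)}{y - \omega}
= y^D \left( \gamma + \frac{B(y)}{y^k - 1} \right),
\]
and expand the $j$-th power by the binomial theorem. The term without
$B$ has no residue. For the other terms, the substitution
$y = \omega z^{1/k}$ gives
\[
\Res_{y = \omega} \frac{y^{r-1}}{(y^k-1)^l}
= \frac{\omega^r}{k} \Res_{z=1} \frac{z^{r/k-1}}{(z-1)^l}
= \frac{\omega^r}{k} \binom{r/k - 1}{l-1}. \qedhere
\]
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th3}]
For large $a$, the coefficient of $f_a$ of largest modulus is the
constant term $(D-1)a^3$. The second factor of $f_a$, divided by $a^2$,
tends to $x^D - (D-1)$. By Rouch\'e's theorem, $D$ of its $D+2$ roots
stay bounded.

To find the other two, set $x = ia/y$. The second factor vanishes when
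\[
y^2 - 1 = \tau y^D \left( (D-1)(y^2-1) - 2 \right),
\qquad \tau = (ia)^{-D}.
\]
This is~\eqref{model} with $k=2$, $\gamma = D-1$ and $B = -2$. So
$\alpha = ia/y_1$ is a root, with $\alpha/a \to i$, and the last root is
$\bar\alpha$. By Lemma~\ref{series}, $\log y_1 = \sum_j c_j \tau^j$ with
\[
2j\, c_j = \sum_{l=1}^j \binom jl (D-1)^{j-l} (-2)^l
\binom{jD/2 - 1}{l-1}.
\]
The $c_j$ are real, and $\tau$ is purely imaginary because $D$ is odd.
Hence only even $j$ contribute to $\log |y_1|$. We have
\begin{align*}
4 c_2 &= -4(D-1) + 4(D-1) = 0, \\
8 c_4 &= -8(D-1)^3 + 24 (D-1)^2 (2D-1) \\
      &\qquad - 32 (D-1) \binom{2D-1}{2} + 16 \binom{2D-1}{3}
      = -\frac83 (D^3 - D).
\end{align*}
Therefore,
\[
\log \frac{|\alpha|}{a} = -\log |y_1|
= \frac{D^3 - D}{3}\, a^{-4D} + O(a^{-6D}). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th4}}

For large $a$, the coefficient of $g_a$ of largest modulus is the
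constant term $-Ka^3$. Since $a^{-3} g_a$ tends to $-(x^D + K)$, there
are $D$ roots that stay bounded. Set $x = a/y$. The equation
$g_a(x) = 0$ becomes~\eqref{model}, with
\[
k = 3, \qquad \gamma = -K/6, \qquad B(y) = 2D + y - y^2,
\qquad \tau = 6a^{-D}.
\]
Fix $\omega = e^{2\pi i/3}$. By the uniqueness in Lemma~\ref{series},
$y_1$ is real and $y_{\bar\omega} = \overline{y_\omega}$. So the three
remaining roots are $\beta = a/y_1$, $\alpha = a/y_\omega$ and
$\bar\alpha$.

\begin{lemma}\label{cubic}
As $a \to \infty$,
\[
\log \frac{\beta}{|\alpha|}
= 4D(6D^2+1)(26D^2+3)\, a^{-4D} + O(a^{-5D}).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{cubic}]
The number $\omega^r + \bar\omega^r - 2$ is $0$ if $3$ divides $r$, and
$-3$ otherwise. Since $3$ divides $D$, Lemma~\ref{series} gives
\[
2 \log \frac{\beta}{|\alpha|}
= \log \frac{y_\omega y_{\bar\omega}}{y_1^2}
= - \sum_{j \ge 1} \frac{\tau^j}{j}\, t_j ,
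\qquad
t_j = \sum_{l=1}^j \binom jl \gamma^{j-l} S_l(jD),
\]
where
\[
S_l(r) = \sum_{3 \nmid s} B_{l,s} \binom{(r+s)/3 - 1}{l-1}.
\]
Write $B = b + u$ with $b = 2D$ and $u = y - y^2$. After deleting the
monomials whose exponent is a multiple of $3$, the powers
$u, u^2, u^3, u^4$ become
\[
y - y^2, \qquad y^2 + y^4, \qquad 3y^5 - 3y^4, \qquad
y^4 - 4y^5 - 4y^7 + y^8 .
\]
Expanding $(b+u)^l$, one obtains $S_1 = 0$ and
\begin{align*}
3\, S_2(r) &= 2(r-b), \\
3\, S_3(r) &= b(r-b)(r-3) + b + r, \\
162\, S_4(r) &= 4b^3 (-3r^2 + 27r - 52)
              + 6b^2 (2r^3 - 18r^2 + 42r - 18) \\
             &\qquad + 4b (9r^2 - 27r - 6) - 6r^3 + 54r .
\end{align*}
Hence $t_1 = 0$, $t_2 = S_2(2D) = 0$ and
\[
t_3 = 3\gamma S_2(3D) + S_3(3D) = 2D\gamma + \frac{DK}{3} = 0 .
\]
Finally, $t_4 = 6\gamma^2 S_2(4D) + 4\gamma S_3(4D) + S_4(4D)$, so that
\begin{align*}
162\, t_4 &= 36 D K^2 - 36 D K (16D^2 - 12D + 6) \\
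&\qquad + 1536 D^5 - 3456 D^4 + 3136 D^3 - 1296 D^2 + 168 D \\
&= -4D (6D^2+1)(26D^2+3).
\end{align*}
It remains to substitute $\tau^4 = 1296\, a^{-4D}$.
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th4}]
Only irreducibility is left. Suppose that $g_a = h_1 h_2$ for infinitely
many $a$, where $h_1$ and $h_2$ are non-constant monic integer
polynomials and $h_1(\beta) = 0$.

Assume first that $h_2(\alpha) \ne 0$ for infinitely many of those $a$.
The roots of $h_2$ are then bounded, which leaves finitely many
possibilities for $h_2$. So a fixed number $\zeta$ is a root of $g_a$
for infinitely many $a$. The coefficients of $a^2$ and $a^3$ in
$g_a(\zeta)$ must vanish. This gives $\zeta = 0$ and $\zeta^D + K = 0$,
which is impossible.

Thus, for large $a$, both $\alpha$ and $\bar\alpha$ are roots of $h_2$.
Every root of $h_2$ is at distance $\asymp a$ from $a$, and every root
of $h_1$ is at distance $\asymp a$ from $\omega a$. Hence
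\[
|h_2(a)| \asymp a^{\deg h_2}, \qquad
|h_1(\omega a)| \asymp a^{\deg h_1}.
\]
On the other hand,
\[
g_a(a) = 12 D a^3, \qquad
g_a(\omega a) = 6 \omega (2D\omega^2 + \omega - 1)\, a^3 .
\]
Both values are non-zero. So $h_1(a) \in \Z$ and
$h_2(\omega a) \in \Z[\omega]$ have modulus at least $1$. It follows
that $\deg h_2 \le 3$ and $\deg h_1 \le 3$, contradicting $d \ge 9$.
\end{proof}

\subsection{Proof of Theorem~\ref{th5}}

Set $R = \binom d2$, $\size{z} = \max(1,|z|)$ and
\[
\chi(z,z') = \frac{|z - z'|}{\size{z} \size{z'}} \le 2 .
\]
Let $g \in \Z[x]$ be the primitive square-free part of $f$, with roots
$\zeta_1, \dots, \zeta_r$. By Landau's inequality, its Mahler measure
satisfies $1 \le M(g) \le M(f) \le \sqrt{d+1}\, H(f)$. As
in~\cite{MAHLER}, we start from
\[
1 \le |\operatorname{disc} g|^{1/2}
= M(g)^{r-1} \prod_{j<k} \chi(\zeta_j, \zeta_k).
\]
Any factor of this product, and the product of any two of its factors,
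is therefore at least
\[
\eta = 2^{-R} \left( \sqrt{d+1}\, H(f) \right)^{1-d}.
\]

Let $\alpha$ and $\beta$ be roots with
$\beta \notin \{\alpha, \bar\alpha\}$, named so that
$|\beta| \le |\alpha|$. Consider the real polynomial
\[
Q(s) = (s - \alpha)(s - \bar\alpha) - (s - \beta)(s - \bar\beta)
= Q_0 + Q_1 s .
\]
We claim that
\begin{equation}\label{claim}
|Q_0| + |Q_1| \ge \eta \size{\alpha}^2 .
\end{equation}
If $\alpha$ and $\beta$ are not both real, one of the pairs
$\{\bar\alpha, \beta\}$ and $\{\alpha, \bar\beta\}$ differs from
$\{\alpha, \beta\}$. Since
$\chi(\bar\alpha,\beta) = \chi(\alpha,\bar\beta)$, we get
\[
(|Q_0| + |Q_1|) \size{\beta} \ge |Q(\beta)|
= \chi(\alpha,\beta) \chi(\bar\alpha,\beta)
\size{\alpha}^2 \size{\beta}^2
\ge \eta \size{\alpha}^2 \size{\beta}.
\]
If both are real, then $Q(s) = (\alpha - \beta)(\alpha + \beta - 2s)$ and
\[
|Q_0| + |Q_1| = \chi(\alpha,\beta) \size{\alpha} \size{\beta}
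\left( |\alpha + \beta| + 2 \right) \ge \eta \size{\alpha}^2 ,
\]
because $\size{\alpha} \le |\alpha + \beta| + 2\size{\beta}$. This
proves~\eqref{claim}.

Let $\epsilon = \eta \size{\alpha}^2 / (2R+3)$. If two integers in
$[0,R]$ satisfied $|Q(s)| < \epsilon$, we would have
$|Q_1| < 2\epsilon$ and $|Q_0| < (2R+1)\epsilon$,
contradicting~\eqref{claim}. So each pair of roots rules out at most one
of the $R+1$ integers in $[0,R]$. There are at most $R$ pairs, hence
some $s$ is not ruled out by any of them.

For this $s$ and any pair as above, the moduli $u = |\alpha - s|$ and
$v = |\beta - s|$ are at most $(R+1)\size{\alpha}$, and
$|u^2 - v^2| = |Q(s)| \ge \epsilon$. In particular $u \ne v$. If both
are non-zero, then
\[
\frac{|u - v|}{\min(u,v)} = \frac{|u^2 - v^2|}{(u+v)\min(u,v)}
\ge \frac{\eta}{2 (2R+3)(R+1)^2},
\]
as required. \qed

\section{Further comments}

The matrices in~\cite{M} are real symmetric, and Theorem~\ref{th1} does
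not give the exact exponent for them. To run the proof of
Lemma~\ref{hermitian} over $\Z$, one would want the different of $F$ to
be a square in the narrow class group. We do not know this for the
polynomials of Lemma~\ref{family}. Separating real and imaginary parts
turns the matrices of Theorem~\ref{th1} into real symmetric ones with
the same relative gap, but doubles the dimension.

The close moduli in Theorems~\ref{th1} and~\ref{th2} come from
eigenvalues of opposite signs. Those theorems do not determine the
exponent for positive definite matrices, nor for the distance between
two eigenvalues.

\medskip

For polynomials, the exponent now lies between $4d/3 - O(1)$ and the
cubic bound of~\cite{BDFPS}. Our examples are compatible with the
exponent $2d$ stated in~\cite{M}. They come close to it if the two roots
may belong to different polynomials. Indeed, the second factor of $f_a$
has degree $d' = D+2$ and height $H' \asymp a^2$, and the modulus of its
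root $\alpha$ is at relative distance $\asymp (H')^{-(2d'-4)}$ from the
integer $a$. The drop from $2$ to $4/3$ is the cost in height of making
$a$ a root of the same polynomial.

\end{document}
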